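# Sequence-form perturbations of two-player perfect-information games with chance moves are PPAD-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequence-form methods for normal-form perfect equilibria pass through perturbed games in which every player follows a totally mixed prior with small probability. We show that this perturbation alone can create the full difficulty of equilibrium computation. For two-player games with perfect information and chance moves, finding an equilibrium of the perturbed game is PPAD-complete, even if the prior is uniform and backward induction meets no ties. Equivalently, reputation games with one commitment type per player are PPAD-complete. With a third player, it is PPAD-hard to approximate any limit of such equilibria as the trembles vanish. This covers the output of the path-following methods of Hou, Cao, Dang and Wang, on any branch, for rational priors chosen independently of the payoffs. With an unbounded number of players, the perturbed game is FIXP-hard. The two-player hardness needs very high precision: we give a fully polynomial approximation scheme for perturbed games with boundedly many players, boundedly many actions and bounded width, a class that includes perfect-information games.

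## 1 Introduction

Perfect equilibrium [2] discards Nash equilibria that do not survive small mistakes. Its normal-form version is defined on a strategy space that can be exponentially larger than the game tree, and the sequence form [3, 4] avoids this growth. Von Stengel, van den Elzen and Talman [5] used it to compute normal-form perfect equilibria of two-player games. Hou, Cao, Dang and Wang [1] characterized these equilibria for $n$ players as limits of equilibria of perturbed games in sequence form. They derived three differentiable path-following methods, called LOGB, HLTP and HLOG, and later added an entropy-based one [6]. All these methods approach their limit through the same family of games: each player follows a fixed prior with probability $t$ and optimizes otherwise, and $t$ tends to zero.

The known lower bounds do not separate the cost of this perturbation from the cost of the underlying game. Nash equilibrium is PPAD-complete for two players [7, 8] and FIXP-complete for three [9], and refinements in extensive form inherit their hardness from these results [10, 11, 12]. The tracing procedure is PSPACE-complete on bimatrix games [13], but that result concerns the end of one particular path. Hardness for Bayesian games uses many types [14], and hardness under perfect information has been shown for stochastic games, whose graphs have cycles [15].

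A finite tree with perfect information is the natural test, because backward induction solves it. Its perturbed game is also of independent interest. It is a game of two-sided reputation in the tradition of Kreps and Wilson [16] and Milgrom and Roberts [17]: all moves are observed, and the only hidden information is one bit per player. To our knowledge, the complexity of this model has not been determined.

This paper determines it. Chance moves are allowed throughout.

1. For two players and perfect information, the perturbed game is PPAD-complete (Theorem 1). Hardness holds for any rational prior fixed before the payoffs, and one choice of payoffs serves all tremble probabilities up to $1/2$.
2. For three players and perfect information, approximating any limit for such a prior is PPAD-hard, even when backward induction has no ties (Theorem 2). Shortening the paths of [1], or jumping between branches, therefore cannot make those methods polynomial unless all of PPAD is.
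3. For arbitrarily many players and perfect information, the perturbed game is FIXP-hard (Theorem 3).
4. For fixed numbers of players and actions and fixed width, an $\varepsilon$-equilibrium of the perturbed game can be found in time polynomial in the input size and $1/\varepsilon$ (Theorem 4). This includes the Type 1 test games of [1].

The idea behind the lower bounds is that the two reputations act as registers. A small subtree lets one register control a change in the other while leaving both players' continuation values essentially unchanged. A long computation can thus run down the tree, and only its result is felt at the top.

Several ingredients come from earlier work. We reduce from the planar Brouwer problem of Chen and Deng [18] and use the averaging device of [7]. Mehta [19] and Deligkas, Fearnley and Savani [20] used that problem for games of constant rank and for polymatrix games on paths, the latter with circuits of constant width. Using two real numbers as two stacks goes back at least to Moore [21]. The approximation scheme follows the dynamic programs for graphical games on trees [22, 23].

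Section 2 fixes the definitions. Section 3 constructs three gadgets, and Section 4 proves the two-player theorem. Section 5 treats more players, Section 6 gives the approximation scheme, and Section 7 concludes.

## 2 Preliminaries

Let $\Gamma$ be a finite extensive-form game with perfect recall, players $1,\dots,n$ and positive chance probabilities. Inputs to algorithms are rational and written in binary.

| Symbol | Meaning |
|---|---|
| $h$, $ha$, $z$ | History, its extension by action $a$, terminal history |
| $u_i(z)$ | Payoff of player $i$ at $z$ |
| $\gamma^i$ | Realization plan of player $i$ |
| $\gamma^i(h)$ | Weight of player $i$'s sequence on the path to $h$ |
| $\gamma^i(Ia)$ | Weight of the sequence ending with $a$ at information set $I$ |
| $g^i$ | Expected payoff as a function of realization plans |

A *prior* is a profile $p$ of positive realization plans. The *centroid* prior randomizes uniformly at every information set.

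**Definition 1.** For $t\in(0,1/2]^n$ and a profile $\gamma$, put
$$y^i=(1-t_i)\gamma^i+t_ip^i .$$
In the *perturbed game* $\Gamma^t$, player $i$ chooses $\gamma^i$ and receives $g^i(\gamma^i,y^{-i})$. The *regret* of $\gamma$ is the largest gain that a player can obtain by deviating. An *equilibrium* has regret zero.

In the variables $y$, this is the game $\Gamma_s$ of [1, Section 3.2] with perturbation vector $\eta^i=t_ip^i$. It is also the game in which Nature privately and independently makes player $i$, with probability $t_i$, a commitment type who plays $p^i$.

Since $y$ is positive, it induces beliefs at every information set. For an information set $I$ of player $i$, let $w_i(I,a)$ be her conditional expected payoff against $y^{-i}$ if she takes $a$ at $I$ and plays optimally afterwards.

**Definition 2.** A profile $\gamma$ is an *$\varepsilon$-equilibrium* of $\Gamma^t$ if, for every player $i$ and each of her information sets $I$,
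$$\gamma^i(Ia)>0\quad\Longrightarrow\quad w_i(I,a)\ge\max_{a'}w_i(I,a')-\varepsilon .$$

The $0$-equilibria are exactly the equilibria. If every payoff is changed by at most $\delta$, an $\varepsilon$-equilibrium becomes an $(\varepsilon+2\delta)$-equilibrium. The next lemma adapts a standard conversion [7].

**Lemma 1.** For given $\Gamma$ and $p$ there is a constant $C$ with the following property. If $\gamma$ has regret at most $\vartheta$ in $\Gamma^t$, then there is an $\varepsilon$-equilibrium $\tilde\gamma$ of $\Gamma^t$ with $\|\tilde\gamma-\gamma\|_\infty\le\sqrt\vartheta$ and $\varepsilon=C\sqrt\vartheta/(t_1\cdots t_n)$.

*Proof.* Write each $\gamma^i$ as a mixture of pure strategies. Those that lose more than $\sqrt\vartheta$ against $y^{-i}$ have total weight at most $\sqrt\vartheta$. Move this weight to a best reply, obtaining $\tilde\gamma$. Every pure strategy still in use then loses $O(\sqrt\vartheta)$ against $\tilde y^{-i}$.

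If $\tilde\gamma^i(Ia)>0$, one of these strategies leads to $I$ and takes $a$. Its loss is at least the conditional loss of $a$ times the probability that chance and the opponents allow $I$. That probability is at least a positive constant times $t_1\cdots t_n$. ∎

**Definition 3.** A *$p$-limit* of $\Gamma$ is a limit of profiles $\gamma_k$, where $\gamma_k$ has regret $\vartheta_k$ in $\Gamma^{t^k}$, $t^k\to0$, and $\sqrt{\vartheta_k}/(t_1^k\cdots t_n^k)\to0$.

The realization plans of the limit points in [1] are $p$-limits. For HLTP and HLOG, $p$ is the prior $p^0$. For LOGB, $p$ is the normalized perturbation vector $\eta^0$. In each method the tremble probabilities are proportional to a parameter $\rho$. The barrier weights, and the term added to remove degeneracy, are $O(\exp(-1/\rho))$. By linear programming duality the regret has the same order, so Definition 3 is met. The same holds for the entropy term in [6].

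Our source of hardness is the following problem, which is PPAD-complete [18]; see also [20, Definition 3.2].

**Planar Brouwer.** An instance consists of $D=2^\nu\ge4$ and a Boolean circuit defining a coloring $\chi:\mathbb Z^2\to\{1,2,3\}$ such that

- $\chi(a_1,a_2)=1$ if $a_1\le0$;
- $\chi(a_1,a_2)=2$ if $a_1>0$ and $a_2\le0$;
- $\chi(a_1,a_2)=3$ if $a_1,a_2>0$ and $\max(a_1,a_2)\ge D-1$.

A solution is a unit square whose corners carry all three colors. These rules extend the usual boundary conditions beyond the grid $\{0,\dots,D-1\}^2$ and create no solutions outside it. For $l\in\{1,2\}$ they imply
$$a_l\ge D-1\ \Longrightarrow\ \chi\ne l,\qquad\qquad a_l\le0\ \Longrightarrow\ \chi\ne3. \tag{1}$$

## 3 A Local Description of Perturbed Perfect-Information Games

In this section $\Gamma$ has perfect information and two players, written $i$ and $j$ in either order.

### 3.1 Masses and values

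Fix an integer $R\ge1$ and an $\varepsilon$-equilibrium $\gamma$ of $\Gamma^t$. Assume that
$$\xi:=4R\varepsilon<1 .$$
Define the *mass*, *prior mass* and *total mass* of player $i$ at $h$ by
$$m_i(h)=\frac{2R(1-t_i)}{t_i}\gamma^i(h),\qquad q_i(h)=2Rp^i(h),\qquad Y_i(h)=m_i(h)+q_i(h).$$
Then $Y_i$ is proportional to $y^i$, and $q_i\le2R$. At the root, $m_i\ge2R$.

Let $w_i(h)$ be player $i$'s best conditional expected payoff from $h$ against $y^j$. Her *value* at $h$ is $v_i(h)=Y_j(h)w_i(h)$. The definitions give four rules.

- **(R1)** At a node of $i$, the masses $m_i(ha)$ sum to $m_i(h)$. At any other node, $m_i$ is copied to each child.
- **(R2)** At a leaf, $v_i(z)=u_i(z)Y_j(z)$. Elsewhere, $v_i(h)$ is the maximum of the children's values if $i$ moves, their sum if $j$ moves, and their expectation if chance moves.
- **(R3)** If $i$ moves at $h$ and $m_i(ha)>0$, then $v_i(ha)\ge v_i(h)-\varepsilon Y_j(h)$. When $m_j(h)\le2R$, this tolerance is at most $\xi$.
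- **(R4)** If $U$ bounds the absolute payoffs below $h$, then $|v_i(h)|\le UY_j(h)$.

The parameter $t$ enters only through the masses at the root. This is why one choice of payoffs will serve all $t$.

### 3.2 Three gadgets

The shape of each gadget is fixed, while its payoffs may depend on $p$.

**Lemma 2 (terminal).** For any rationals $\alpha_1,\beta_1,\alpha_2,\beta_2$, there is a subtree with three leaves whose root $h$ satisfies $v_i(h)=\alpha_i+\beta_im_j(h)$ for both players.

*Proof.* At $h$, player 1 chooses between a leaf $z_1$ and a node at which player 2 chooses between leaves $z_2$ and $z$. Put $u_i(z)=\beta_i$ and
$$u_1(z_2)=\frac{\alpha_1-\beta_1q_2(z)}{q_2(z_2)},\qquad u_2(z_1)=\frac{\alpha_2-\beta_2q_1(z)}{q_1(z_1)},$$
$$u_2(z_2)=\beta_2-1,\qquad u_1(z_1)=\min\{u_1(z),u_1(z_2)\}-1 .$$
Choosing $z_i$ costs player $i$ at least $1>\varepsilon$ in conditional payoff, so $m_i(z_i)=0$. By (R2),
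$$v_i(h)=\beta_i\bigl(m_j(h)+q_j(z)\bigr)+u_i(z_j)q_j(z_j)=\alpha_i+\beta_im_j(h).\qquad∎$$

A *comparator* of player $i$ has parameters $s_0,s_1,M,c$ and is placed on top of a subtree with root $h'$. At its root $h$, player $i$ chooses between $h'$ and a side node $h^s$. At $h^s$, player $j$ chooses among three terminals with the following values, where the masses are those at the terminal's root.

| Terminal | $v_j$ | $v_i$ |
|---|---|---|
| low | $s_0-m_i$ | $(K-M)m_j$ |
| middle | $0$ | $Mc-Mm_j$ |
| high | $m_i-s_1$ | $(-K-M)m_j$ |

Here $K=\lceil4RU+|M|(2R+|c|)\rceil+1$, and $U$ bounds the absolute payoffs below $h'$.

**Lemma 3 (comparator).** Suppose that $1\le s_0\le s_1\le m_i(h)-1$, that $m_i(h)\le2R$, and that $1\le m_j(h)\le2R$. Put $s=m_i(h^s)$, so that $m_i(h')=m_i(h)-s$, and put
$$\Phi=v_i(h')+M\bigl(m_j(h)-c\bigr).$$

(a) We have $s_0-\xi\le s\le s_1+\xi$.

(b) For $l=1,2$, we have $0\le v_l(h)-v_l(h')\le\xi$.

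(c) If $\Phi>\xi$, then $s\le s_0+\xi$. If $\Phi<-\xi$, then $s\ge s_1-\xi$.

*Proof.* Put $d=m_j(\text{low})-m_j(\text{high})$. By (R1) and (R2),
$$v_j(h^s)=\max\{s_0-s,\,0,\,s-s_1\},\qquad v_i(h^s)-v_i(h')=Kd-\Phi. \tag{2}$$
By (R4), $|\Phi|\le K-1$.

Suppose that $s<s_0-\xi$. By (R3), player $j$ puts all her mass on low, so $d\ge1$ and $Kd-\Phi\ge1>\xi$. Then player $i$ puts all her mass on $h^s$, which gives $s=m_i(h)>s_1$, a contradiction. If $s>s_1+\xi$, then likewise $d\le-1$ and $s=0$, again a contradiction. This proves (a).

By (a), both children of $h$ receive positive mass from player $i$. Hence $|Kd-\Phi|\le\xi$, which gives (b) for player $i$. For player $j$, we have $v_j(h)-v_j(h')=v_j(h^s)$, and this lies in $[0,\xi]$ by (2) and (a).

If $\Phi>\xi$, then $d>0$, so low has positive mass. By (R3), $s_0-s\ge-\xi$. If $\Phi<-\xi$, then high has positive mass and $s-s_1\ge-\xi$. ∎

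Part (b) is the key property. The comparator's own payoffs are much larger than those below it, yet they are nearly invisible from above.

A *reset* of player $i$ is also placed on top of a subtree with root $h'$ and payoff bound $U$. At its root $h$, player $i$ chooses between a leaf with zero payoffs and a fair coin toss $h^c$. The toss leads to $h'$ or to a node at which player $j$ chooses between two terminals. These have values
$$(v_j,v_i)=(R-m_i,\ Km_j)\qquad\text{and}\qquad(v_j,v_i)=(0,\ -Km_j),$$
where $K=3R(\lceil U\rceil+2)$.

**Lemma 4 (reset).** If $m_i(h)\ge2R$ and $m_j(h)\ge1$, then $|m_i(h')-R|\le\xi$.

*Proof.* Put $s=m_i(h^c)=m_i(h')$. We have $Y_j(h)\le3Rm_j(h)$, so $Km_j(h)\ge(U+2)Y_j(h)$.

Suppose that $R-s>\varepsilon(s+2R)$. Then player $j$ uses only the first terminal, and (R4) gives $v_i(h^c)\ge Y_j(h)$. Hence $s=m_i(h)\ge2R$, a contradiction. If $s-R>\varepsilon(s+2R)$, then likewise $v_i(h^c)\le-Y_j(h)$ and $s=0$, again a contradiction.

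Thus $|s-R|\le\varepsilon(s+2R)$. Since $\varepsilon<1/4$, this implies $s\le2R$, and then $|s-R|\le4R\varepsilon$. ∎

## 4 PPAD-Completeness for Two Players

### 4.1 Programs with two registers

A *program* acts on two registers $X_1,X_2$. It is a finite list of instructions
$$\text{if } X_j\ge c\ \text{ then }\ X_i\leftarrow X_i+a,$$
where $i\ne j$, and $c$ and $a\ne0$ are integers. We call $X_i$ the *target* and $a$ the *increment*.

**Lemma 5.** Given a Boolean circuit $f$ on two $b$-digit binary integers and an index $i$, one can construct in polynomial time a program with the following property. When it starts from integers $X_1,X_2\in[0,2^b)$, its last instruction has target $X_i$, and the test of that instruction succeeds exactly when $f(X_1,X_2)=1$. The last increment can be chosen freely.

*Proof.* We first give a macro. Let the two registers be $P$ and $Q$, both in $[0,2^B)$. The macro adds $a$ times digit $k$ of $P$ to $Q$ and restores $P$, provided that the result lies in $[0,2^B)$. Put $G_l=2^{2B-1-l}$.

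1. For $l=B-1,\dots,k+1$: if $P\ge2^l$, add $G_l$ to $Q$; then, if $Q\ge G_l$, subtract $2^l$ from $P$.
2. If $P\ge2^k$, add $a$ to $Q$.
3. For $l=k+1,\dots,B-1$: if $Q\ge G_l$, add $2^l$ to $P$; then, if $P\ge2^l$, subtract $G_l$ from $Q$.

Before round $l$ of step 1 we have $P<2^{l+1}$ and $Q<G_l$. So this round moves digit $l$ of $P$ to the top of $Q$. Step 2 therefore tests digit $k$, and it affects only the lowest $B$ digits of $Q$. Step 3 moves the stored digits back.

Now write $f$ with NAND gates, and keep a copy of every input and computed wire in a fresh digit of each register. The macro makes these copies.

To evaluate a gate with inputs $x,x'$, reserve two fresh adjacent digits of one register. Add $3$ to this field, using the always true test with $c=0$. Then use the macro to subtract $x$ and $x'$. The higher digit of $3-x-x'$ is their NAND.

A value $B=O(b+|f|)$ leaves room for all fields below digit $B-1$. Finally, copy the output to digit $B-1$ of $X_j$, and let the last instruction test $X_j\ge2^{B-1}$. ∎

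### 4.2 The game and its equilibria

**Theorem 1.** From an instance $\chi$ of Planar Brouwer, one can construct in polynomial time a two-player perfect-information game tree with three chance nodes. From $\chi$ and any rational prior $p$ on this tree, one can compute in polynomial time payoffs in $[-1,1]$ and a rational $\delta>0$ with the following property. For all payoffs within $\delta$ of these and all $t\in(0,1/2]^2$, every $\delta$-equilibrium of $\Gamma^t$ determines a solution of $\chi$. For rational data, this solution is computable in polynomial time.

Consequently, finding an equilibrium of $\Gamma^t$ is PPAD-complete for two-player perfect-information games with chance moves. This remains true for the centroid prior, for any fixed rational $t\in(0,1/2]^2$, and for games in which backward induction meets no ties.

*Proof.*

**Step 1: the programs.** Put $b=\nu+1$. Integers $X_1,X_2\in[0,2^b)$ represent the grid point $(X_1-1,X_2-1)$. For each *sample* $r\in\{0,\dots,15\}$, take the following programs from Lemma 5.

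- For each $l\in\{1,2\}$, a *plus* program tests whether the point has color $l$, and a *minus* program tests whether it has color 3. Both have final target $X_{3-l}$.
- For each of the $2b$ input digits, an *address* program tests that digit and has final target $X_1$. These programs are used only in Section 5.1.

In each program, let the last increment be
$$E=100\Bigl(2^b+1+\sum|a|\Bigr),$$
where the sum runs over its other instructions. Let $J=16(4+2b)$ be the number of programs and $T$ their maximum length. Put
$$R=D+4+\max_{\text{programs}}\ \sum_{\text{instructions}}(1+|a|),\qquad \xi=\frac1{1000JT},\qquad\varepsilon=\frac{\xi}{4R}.$$

**Step 2: the tree.** From the root downward, place a reset of player 1, a reset of player 2, a comparator of player 1 and a comparator of player 2. These two comparators have $s_0=1$, $s_1=D+1$ and $M=c=0$. They lead to a chance node $h^*$, which chooses uniformly among $J$ branches, one for each program.

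Along a branch, register $i$ is represented by $m_i-o_i$, where the *offset* $o_i$ is a known number. On a branch of sample $r$, both offsets start at $R-D-2-r/16$.

The instruction "if $X_j\ge c$ then $X_i\leftarrow X_i+a$" becomes a comparator of player $i$ with
$$s_0=1,\qquad s_1=1+|a|,\qquad M=384\operatorname{sign}(a),$$
and threshold parameter $o_j+c$. After it, $o_i$ is decreased by $s_1$ if $a>0$ and by $s_0$ if $a<0$. Register $i$ thus changes by $s_1-s$ in the first case and by $s_0-s$ in the second.

Let $Z$ be the final content of the last target register. A plus branch for $l$ ends in a terminal with $v_l=Z/E$ and $v_{3-l}=0$. A minus branch ends in the same way with $v_l=-Z/E$. Lemma 2 provides these terminals, because $Z$ is an affine function of $m_{3-l}$. An address branch ends in a leaf with zero payoffs.

The shape of the tree does not depend on $p$. The constants $K$ are chosen from the bottom up. They are integers, and each gadget increases the payoff bound by a factor of polynomial bit length. Hence all payoffs have polynomial bit length.

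**Step 3: masses and values.** Consider an $\varepsilon$-equilibrium for any $t\in(0,1/2]^2$. By Lemma 4, both masses are within $\xi$ of $R$ after the resets. By Lemma 3(a), each comparator removes at most $s_1+\xi$ from one mass. The choice of $R$ then shows, by induction from the top, that every comparator satisfies the hypotheses of Lemma 3.

Put $x_i=m_i(h^*)-(R-D-2)$. Lemma 3 applied to the two top comparators gives $x_i\in[1-2\xi,\,D+1+2\xi]$ and
$$v_i(h^*)>2\xi\ \Longrightarrow\ x_i\ge D+1-2\xi,\qquad v_i(h^*)<-2\xi\ \Longrightarrow\ x_i\le1+2\xi. \tag{3}$$

On a branch of sample $r$, the registers start at $x_i+r/16\in(0,2^b)$. By Lemma 3(a), each instruction adds $\theta a$ to its target, for some $\theta\in[0,1]$, with an error of at most $\xi$. Writing $\theta$ for the fraction in the last instruction, the choice of $E$ gives
$$|Z/E-\theta|\le0.01. \tag{4}$$
By Lemma 3(b), each player's value changes by at most $T\xi$ along the branch. In particular, both values have absolute value at most 2 at every node of its main line. None of this assumes that the tests are decided correctly.

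**Step 4: good samples.** Call sample $r$ *good* if both numbers $x_i+r/16$ are at distance at least $1/64$ from the integers. Each coordinate spoils at most one sample, so at least 14 samples are good. The *point* of sample $r$ is
$$\bigl(\lfloor x_1+r/16\rfloor-1,\ \lfloor x_2+r/16\rfloor-1\bigr).$$

We claim that on a branch of a good sample, the integer parts of the registers follow the program. Suppose that this holds up to some instruction. All increments are integers, and the accumulated error is at most $T\xi<1/128$. So the tested register differs from its integer threshold by at least $1/128$.

The term $M(m_j-o_j-c)$ in $\Phi$ therefore has absolute value at least 3, while $|v_i(h')|\le2$. By parts (a) and (c) of Lemma 3, the target changes by $a$ if the test succeeds and by $0$ if it fails, up to an error $\xi$. This proves the claim. For a good sample, (4) thus holds with $\theta$ equal to the output of the circuit.

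**Step 5: all three colors occur.** Let $n_k$ be the number of good samples whose point has color $k$. The quantity $Jv_l(h^*)$ is the sum of player $l$'s values at the $J$ branch roots.

By (4), the terminals of a good sample contribute $\mathbf 1[\chi=l]-\mathbf 1[\chi=3]$ to this sum, up to an error $0.02$. Those of any other sample contribute at most $1.02$ in absolute value. The comparators add at most $JT\xi=0.001$. Hence
$$\bigl|Jv_l(h^*)-(n_l-n_3)\bigr|<2.5\qquad(l=1,2).$$

Suppose that $n_l-n_3\ge3$. Then $v_l(h^*)>2\xi$, so by (3) every sample point has $l$-th coordinate at least $D-1$. By (1), $n_l=0$, a contradiction. Suppose that $n_3-n_l\ge3$. Then every sample point has $l$-th coordinate at most $0$, so $n_3=0$, again a contradiction.

Thus $|n_l-n_3|\le2$ for $l=1,2$. Since $n_1+n_2+n_3\ge14$, we obtain $n_3\ge4$ and $n_1,n_2\ge2$. All sample points are corners of the unit square whose lower left corner is the point of sample $0$. This square is a solution, and it is read off from $\gamma^1(h^*)$ and $\gamma^2(h^*)$.

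**Step 6: scaling, ties and membership.** Divide all payoffs by an integer bound $U$ on their absolute values, and put $\delta=\varepsilon/(3U)$. A $\delta$-equilibrium for payoffs within $\delta$ of the scaled ones is an $\varepsilon$-equilibrium for the unscaled ones. This proves the first assertion.

To remove ties, number the leaves $1,2,\dots$ and add $\tau^k$ to all payoffs at leaf $k$. Under any pure continuation, the payoff difference between two actions is a nonzero polynomial in $\tau$, because the actions lead to disjoint sets of leaves. Its coefficients have a common denominator and numerators of polynomial bit length. Cauchy's root bound gives a rational $\tau\in(0,\delta)$, of polynomial bit length, at which none of these polynomials vanishes.

Finally, the version of $\Gamma^t$ with commitment types is a two-player extensive-form game with perfect recall and polynomial size. Finding a Nash equilibrium of such a game is in PPAD [4, 10, 24]. ∎

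In the version with commitment types, every information set contains just two histories. Nash equilibrium is therefore PPAD-complete for two-player games in which each player holds one private bit and all later moves are observed.

## 5 Extensions to More Players

### 5.1 The limit selected by path following

In the games of Theorem 1, the computation takes place at histories whose probability vanishes with $t$. A third player can make its result visible in the limit.

**Theorem 2.** For three-player perfect-information games with chance moves, it is PPAD-hard to find a profile at $\ell_\infty$-distance less than $1/2$ from some $p$-limit. This holds for the centroid prior, and for any rational prior computed in polynomial time from the game tree alone. It remains true when backward induction meets no ties.

*Proof.* Start with the unscaled game of Theorem 1. Replace the last leaf of each address branch by a node $h$ of player 3, who chooses *yes* or *no*. The action no leads to a leaf with zero payoffs. The action yes leads to a choice of player 1 between leaves $z$ and $z'$.

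Let $o_1$ be the final offset on this branch, and put $c=o_1+E/2$. The payoff vectors are
$$u(z)=(0,0,1),\qquad u(z')=\Bigl(-1,\ 0,\ -\frac{c+q_1(z)}{q_1(z')}\Bigr).$$
Player 3 receives zero at all other leaves, and she moves at most once on each path.

Consider an $\varepsilon$-equilibrium. The best conditional payoffs of players 1 and 2 at $h$ are zero, whatever player 3 does. Their strategies outside the added subtrees therefore form an $\varepsilon$-equilibrium of the two-player game, and Steps 3–5 apply.

Player 1 puts no mass on $z'$. Hence the conditional payoff of yes is
$$\frac{m_1(h)-c}{Y_1(h)}=\frac{Z-E/2}{Y_1(h)}.$$
For a good sample, (4) shows that this has absolute value at least $1/(4R)>\varepsilon$, and that it is positive exactly when the tested digit is 1. So player 3 chooses yes with probability exactly equal to that digit.

Scale the payoffs and remove ties as in Step 6. By Lemma 1, every $p$-limit is a limit of $\delta$-equilibria of games $\Gamma^{t^k}$. Pass to a subsequence along which one fixed sample is good and has one fixed point. This point is a corner of a solution square. In the limit, player 3's probabilities on the address branches of that sample are the digits that encode it.

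Given an approximation with error less than $1/2$, round player 3's probabilities. This gives 16 candidate points. Checking the four unit squares around each candidate finds a solution. ∎

In these games the backward induction profile is strict at every node. It remains a best reply to small trembles of the opponents, so it is normal-form perfect. Thus one normal-form perfect equilibrium is easy to find, while it is PPAD-hard to find any of those that LOGB, HLTP or HLOG can approach with the given prior.

### 5.2 An unbounded number of players

Computing an exact Nash equilibrium of a three-player normal-form game is FIXP-complete [9]. The reductions for this class recover each coordinate of a solution as a rational affine function of one coordinate of the new solution.

**Theorem 3.** For perfect-information games with chance moves and an unbounded number of players, computing an exact equilibrium of $\Gamma^t$ is FIXP-hard. This holds for the centroid prior and $t_i=1/2$.

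*Proof.* Take a three-player normal-form game. Introduce variables $x_{l,a}\in[0,1]$ for the actions of each player $l$, and one further variable $\lambda_l\in[0,1]$ for each $l$. Let $G_l(a;x)$ be the multilinear payoff of action $a$, scaled so that $|G_l|<1$ on the whole cube. Associate with these variables the polynomials
$$F_{x_{l,a}}=G_l(a;x)-(2\lambda_l-1),\qquad F_{\lambda_l}=\sum_a x_{l,a}-1 .$$
Rename all the variables $x_1,\dots,x_k$. Each $F_i$ is multilinear, has degree at most two, and does not involve $x_i$. Consider the conditions
$$F_i(x)>0\ \Longrightarrow\ x_i=1,\qquad F_i(x)<0\ \Longrightarrow\ x_i=0. \tag{5}$$

Under (5), $\sum_ax_{l,a}>1$ would force $\lambda_l=1$ and then all $x_{l,a}=0$. Similarly, $\sum_ax_{l,a}<1$ would force all $x_{l,a}=1$. So each sum equals 1. If $x_{l,a}>0$ and $a'\ne a$, then $x_{l,a'}<1$, and
$$G_l(a;x)\ge2\lambda_l-1\ge G_l(a';x).$$
Every solution of (5) therefore gives a Nash equilibrium.

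We realize (5) with players $0,1,\dots,k$ and $R=2$, so that all masses start at 4. Place one comparator of each player $i=1,\dots,k$ in succession, with $j=0$, $s_0=1$, $s_1=2$ and $M=c=0$. In its side subtree, all players other than $i$ and $0$ receive zero. Let $h^*$ be the node after the last comparator, and put $x_i=m_i(h^*)-2$.

The proofs of Lemma 3(a) and (c) apply with $\xi=0$. Indeed, only $i$ and $0$ move in the side subtree, and the only fact used about the subtree at $h'$ is its payoff bound. Moreover, $w_i(h')$ is a positive multiple of $w_i(h^*)$, because the later side subtrees pay player $i$ zero. Hence $x_i\in[0,1]$, and (5) holds with $w_i(h^*)$ in place of $F_i(x)$.

Put $Y_l=Y_l(h^*)=x_l+2+q_l(h^*)$ and expand
$$F_i=\sum_S c_{i,S}\prod_{l\in S}Y_l .$$
At $h^*$, chance chooses uniformly among the $J$ pairs $(i,S)$ that occur. On branch $(i,S)$, the players in $V=\{1,\dots,k\}\setminus(S\cup\{i\})$ move one after another. Each may exit to a leaf with zero payoffs or continue. At the final leaf $z$, each player in $V$ receives $-1$, player $i$ receives $Jc_{i,S}/\prod_{l\in V}q_l(z)$, and the others receive zero.

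Each player in $V$ strictly prefers to exit, so only her prior mass continues. The branch is therefore worth zero to every player other than $i$, and
$$w_i(h^*)=\frac{F_i(x)}{\prod_{1\le l\le k,\ l\ne i}Y_l}.$$
This proves (5). The construction has polynomial size, and $x_i=4\gamma^i(h^*)-2$. ∎

## 6 An Approximation Scheme for Games of Bounded Width

We now allow imperfect information. A *partition of width $W$* divides the histories into cells of at most $W$ histories of equal length. Each information set must lie within one cell. The parents of the members of any cell other than the root must also lie within one cell. The cells then form a tree.

Perfect-information games have width 1. In the Type 1 games of [1], information sets are sets of siblings, so the width is at most the number of actions.

**Theorem 4.** Fix $n$, $W$ and $A$. Consider $n$-player games with perfect recall, payoffs in $[-1,1]$, at most $A$ actions at each node (including chance nodes), and a given partition of width $W$. For rational $p$, $t$ and $\varepsilon\in(0,1)$, an $\varepsilon$-equilibrium of $\Gamma^t$ can be computed in time polynomial in the input size and $1/\varepsilon$.

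*Proof.* Let $L$ be the depth of the game, and let $\zeta$ be the least of the numbers $t_ip^i(h)$. Let $\kappa$ be the reciprocal of an integer, to be fixed below, with $nAL^2\kappa$ small. Constants in $O(\cdot)$ are absolute. Put
$$\mathcal G=\{0\}\cup\{(1+\kappa)^{-k}:k\ge0\}.$$
Call a distribution on actions *admissible* if it is the normalization of a nonzero vector whose entries lie in $\mathcal G$ and are either zero or at least $\kappa\zeta/2$.

A *candidate* chooses an admissible distribution $\beta(\cdot\mid I)$ and an action $s(I)$ at every information set $I$. The distributions define profiles $\gamma$ and $y$. For an information set $I$ of player $i$, let $Q(I,a)$ be her conditional payoff against $y^{-i}$ from taking $a$ and then following $s$.

**Labels.** A candidate determines two labels for each history and player.

- The label $\hat\gamma^i(h)$ equals 1 at the root. When $i$ takes action $a$ at $I$, it is multiplied by $\beta(a\mid I)$ and rounded down to $\mathcal G$. At other moves it is copied. Put $\hat y^i=(1-t_i)\hat\gamma^i+t_ip^i$.
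- The label $\phi_i(h)$ equals $u_i(h)$ at a leaf and an average of the children's labels elsewhere, in both cases rounded to a nearest multiple of $\kappa$. The average uses the chance probabilities if chance moves, and the action $s(I)$ if $i$ moves. If $j\ne i$ moves, it uses probabilities proportional to $\hat y^j(ha)$.

Let $\hat Q(I,a)$ be the average of $\phi_i(ha)$ over $h\in I$, with beliefs computed from chance and $\hat y^{-i}$.

Every ratio $\hat y^j/y^j$ lies in $[(1+\kappa)^{-L},1]$. Each averaging step therefore adds an error $O(L\kappa)$, and the beliefs add an error $O(nL\kappa)$. Thus
$$|\hat Q-Q|\le\Delta=O(nL^2\kappa).$$
Put $\theta=C_0nAL^2\kappa$ for a sufficiently large absolute constant $C_0$. We *accept* a candidate if, at every $I$, the action $s(I)$ and all actions in the support of $\beta(\cdot\mid I)$ maximize $\hat Q(I,\cdot)$ up to $\theta$.

**Some candidate is accepted.** Take an exact equilibrium $\gamma_*$, and let $s$ be optimal against $y_*$ at every information set. Let $\beta_*$ be the behavior strategy of $\gamma_*$, set equal to $s$ where the player's own sequence has weight zero. Every action that it uses is optimal.

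Delete the probabilities below $\kappa\zeta$, round the others down to $\mathcal G$, and normalize. The weight of a sequence either changes by a factor $1+O(AL\kappa)$, or was below $\kappa\zeta$ and becomes zero. In both cases $y^j/y_*^j=1+O(AL\kappa)$. Each conditional payoff of a pure strategy therefore changes by $O(nAL\kappa)$. Together with the bound $\Delta$, this shows that the candidate is accepted.

**Accepted candidates are approximate equilibria.** At every $I$, the action $s(I)$ and the actions used by $\beta$ maximize $Q(I,\cdot)$ up to $\theta'=\theta+2\Delta$. Backward induction over each player's own information sets gives
$$0\le w_i(I,a)-Q(I,a)\le L\theta'.$$
Hence $\gamma$ is an $(L+1)\theta'$-equilibrium. A suitable $\kappa$ of order $\varepsilon/(nAL^3)$ makes it an $\varepsilon$-equilibrium.

**Finding an accepted candidate.** A nonzero label $\hat\gamma^i(h)$ is at least $(\kappa\zeta/4A)^L$. So each label takes polynomially many values, each of polynomial bit length, and there are polynomially many admissible distributions.

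The recursions and acceptance tests at a cell involve only its own labels, the choices at its information sets, and the labels of at most $WA$ children. Process the cells from the leaves upward. Record each labeling of a cell for which some local choices and some recorded labelings of its child cells satisfy these conditions.

Exhaustive search does this in polynomial time, since $n$, $W$ and $A$ are fixed. At the root, select a recorded labeling with all $\hat\gamma^i=1$, and trace back the choices. ∎

After $h^*$ is replaced by a tree of binary chance moves, the games of Theorem 1 fall under Theorem 4. The accuracy $\delta$ in Theorem 1 therefore cannot be made inverse polynomial unless every problem in PPAD is solvable in polynomial time.

## 7 Conclusion

Perturbing a perfect-information game toward a prior turns a problem solved by backward induction into a PPAD-complete one, already for two players with chance moves. For three players, the hardness persists in the limit that sequence-form path-following methods select. For boundedly many players and actions and bounded width, inverse-polynomial accuracy in the perturbed game is nevertheless attainable in polynomial time.

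The lower bounds are worst-case statements and say nothing about random payoffs. Theorem 2 also depends on the prior being fixed in advance and remaining fixed as $t\to0$. Trembles of different orders, as used for quasi-perfect equilibria [10], select backward induction when there are no ties.

Three cases remain open: two players without chance moves, games in which only one player trembles, and $p$-limits for two players.
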